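# When Can a Cross-Shaped Game Be Nonlinear? A Liouville-Type Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The momentum extragradient method (MEG) is accelerated on quadratic games whose Jacobian eigenvalues lie on a cross (Kim et al., 2024). When the Jacobian is normal, its guarantee depends on the spectrum alone. We ask which non-quadratic games have both properties at every point. On proper subdomains, the rotational part of such a game can be nonlinear. On the whole space, we prove that it cannot: every smooth game of this kind is an orthogonal direct sum of a potential game and a quadratic game. For two-player zero-sum games, the same holds for every bounded spectral shape. We then determine the exact optimal global convergence rate for zero-sum games on the cross, and attain it with one gradient per player per round. MEG itself can cycle on these games.

## 1 Introduction

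Adversarial training and multi-agent learning lead to differentiable games, in which several players follow the gradients of different losses. The Jacobian of the resulting vector field has complex eigenvalues. On quadratic games, the shape of this spectrum governs the speed of first-order methods (Azizian et al., 2020).

Kim et al. (2024) identified the shapes suited to MEG: two real intervals, a cross, and two vertical segments. Their bounds contain the condition number of an eigenbasis, which equals one for a normal Jacobian. Their examples of the last two shapes (their Proposition 1) are normal, because the blocks of the Jacobian share orthonormal bases. For non-quadratic games, they prove local convergence.

For minimization, the passage to non-quadratic problems is familiar. Requiring the Hessian spectrum to lie in $[\mu,L]$ at every point gives the smooth strongly convex functions. We ask for the counterpart in games: *what class arises if the Jacobian is normal with cross-shaped spectrum at every point?* The eigenvalues, the eigenvectors and the number of real eigenvalues may all depend on the point.

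Our contributions are the following.

- **A Liouville theorem for the cross.** For any number of players, the skew-symmetric part of the Jacobian must be constant. The game splits into a potential game and a quadratic game (Theorem 1(a)). No growth condition is needed, and the statement is false on punctured space.
- **All shapes, for zero-sum games.** For two-player zero-sum games, normality and a bounded spectrum already force this splitting (Theorem 1(b)). Residual polynomials therefore give exact global bounds on the non-real part of the spectrum (Corollary 1).
- **The exact global rate.** On the cross $[\mu,L]\cup[a-ic,a+ic]$, the optimal rate of deterministic methods for zero-sum games is
$$\max\Big\{1-\sqrt{\mu/L},\ \frac{c}{a+\sqrt{a^2+c^2}}\Big\}$$
(Theorem 2). A method attaining it can be quadratically faster, globally, than MEG is on quadratic games. MEG can have attracting cycles (Proposition 1).

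## 2 Problem Setup and Related Work

The vector field $v:\mathbb R^d\to\mathbb R^d$ of a game stacks the gradient of each player's loss in that player's own variables. We seek $w^\star$ with $v(w^\star)=0$. Every smooth vector field arises from a game with $d$ scalar players, so we identify games with their fields. A game is *zero-sum* if it has two players and $v=(\nabla_xf,-\nabla_yf)$ for a function $f(x,y)$.

Write
$$A=\nabla v,\qquad S=\tfrac12(A+A^\top),\qquad N=\tfrac12(A-A^\top).$$

**Definition 1 (Normal games).** A game is *normal* if $v$ is $C^3$ on $\mathbb R^d$ and $A(w)$ is a normal matrix for every $w$, that is, $SN=NS$. The class $\mathcal N(\mathcal S)$ consists of the normal games, in any dimension, with $\mathrm{Sp}(A(w))\subset\mathcal S$ for every $w$.

Each of the three shapes of Kim et al. lies in an infinite cross $\mathcal X_a=\mathbb R\cup(a+i\mathbb R)$ with $a\in\mathbb R$. By simultaneous diagonalization of $S$ and $N$, membership in $\mathcal N(\mathcal X_a)$ is the nonlinear first-order system
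$$(S(w)-aI)\,N(w)=0\qquad\text{for all }w.\tag{1}$$

**Notation.** $D_p$ is the derivative in direction $p$. For a subspace $E$, the orthogonal projection of $w$ onto $E$ is $w_E$. The inner product $\langle\cdot,\cdot\rangle$ and all derivatives are extended complex-multilinearly.

### 2.1 Related Work

Balduzzi et al. (2018) use the decomposition $A=S+N$ to define potential and Hamiltonian games, and single out the case where the two parts commute. Domingo-Enrich et al. (2021) derive average-case optimal methods for constant normal Jacobians. Shugart and Altschuler (2025) show that distinguishing the two players improves the optimal rate on quadratic min-max problems by a constant factor. We know of no earlier description of the nonlinear fields satisfying (1).

**Rigidity in geometry.** Two special cases of (1) are classical. If $N\equiv0$, then $v$ is a gradient. If $S\equiv aI$, then $v-aw$ is a Killing field, hence affine. Theorem 1(a) covers everything between them.

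In spirit, the theorem is closest to the cylinder theorem of Hartman and Nirenberg (1959) and the Bernstein theorem of Baird and Wood (1988). We borrow the Riccati equation for a splitting tensor from foliation theory (Ferus, 1970). Our Lemma 1 adapts a known argument for totally geodesic foliations with integrable normal bundle (see Brito and Walczak, 1986). The main work is to reach the hypothesis of that lemma, which can fail for local solutions of (1).

## 3 Rigidity of Normal Games

**Theorem 1 (Liouville theorem).** *Let $v$ be a normal game, and assume one of the following.*

- *(a) There is $a\in\mathbb R$ such that $\mathrm{Sp}(A(w))\subset\mathcal X_a$ for all $w$.*
- *(b) The game is zero-sum, and the imaginary parts of the eigenvalues of $A(w)$ are bounded uniformly in $w$.*

*Then $N$ is constant. With $E=\operatorname{im}N$ and $F=\ker N$,*
$$v(w)=(A_0w_E+b)+\nabla\varphi(w_F),\tag{2}$$
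*where $A_0$ is a normal operator on $E$ without real eigenvalues, $b\in E$, and $\varphi:F\to\mathbb R$. In case (a), $A_0=aI+N$ on $E$.*

Thus the non-real eigenvalues and their eigenspaces cannot move. Conversely, every $C^3$ field of the form (2) is normal, so the description is complete.

The two cases have different proofs. In case (a), the planes of rotation can turn along themselves only at a resonance, where a real eigenvalue $a+s$ and non-real eigenvalues $a+i\sigma$, $a+i\sigma'$ satisfy $s^2=\sigma\sigma'$. We show that any such turning produces a singularity at finite distance. In case (b), an algebraic identity excludes this turning. The non-real eigenvalues are then holomorphic functions on planes, and boundedness makes them constant.

### 3.1 The Role of Each Hypothesis

**Example 1 (The whole space).** On $\mathbb R^4\setminus\{0\}=\mathbb C^2\setminus\{0\}$, let
$$v(w)=aw+iw/\|w\|^2.$$
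The matrix $\|w\|^2(A-aI)$ is a reflection on the real plane $\mathbb Cw$, and is multiplication by $i$ on its orthogonal complement. So (1) holds, with eigenvalues $a\pm\|w\|^{-2}$ and $a\pm i\|w\|^{-2}$. Both the speed and the plane of rotation vary.

A zero-sum example is $f=\frac a2(\|x\|^2-y^2)+y\|x\|$ on $(\mathbb R^2\setminus\{0\})\times\mathbb R$. Its eigenvalues are $a+y/\|x\|$ and $a\pm i$, and its plane of rotation depends on $x$.

**Example 2 (Smoothness).** Let $f=\frac a2(x^2-y^2)+xy+\frac12\max(x-y,0)^2$. The field is Lipschitz, and its Jacobian is normal off the line $x=y$. The eigenvalues are $a\pm1$ on one side and $a\pm i$ on the other.

**Example 3 (Normality).** For smooth convex $g$, let $f=\frac a2(x^2-y^2)+g(x+y)-\frac12(x-y)^2$. The eigenvalues $a\pm2i\sqrt{g''(x+y)}$ lie on the cross and need not be constant.

**Example 4 (Boundedness in case (b)).** For an entire function $g$, let $f=\operatorname{Re}g(x+iy)$. The field is $g'$, whose Jacobian is normal with eigenvalues $g''$ and $\overline{g''}$.

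### 3.2 Residual Polynomials Give Global Bounds

A *fixed-step method* forms each query point and each iterate as $w_0$ plus a prescribed real linear combination of earlier values of $v$. MEG is an example:
$$w_{t+1}=w_t-h\,v(w_t-\gamma v(w_t))+m(w_t-w_{t-1}).$$
On affine fields, such a method satisfies $w_t-w^\star=P_t(A)(w_0-w^\star)$, where $P_t$ is its residual polynomial.

**Corollary 1.** *Let $\mathcal S\subset\{\operatorname{Re}\lambda>0\}$ be compact and symmetric about the real axis, and fix a fixed-step method. Let $\Gamma_t$ be its worst-case ratio $\|w_t-w^\star\|/\|w_0-w^\star\|$ over gradient fields in $\mathcal N(\mathcal S)$. Its worst-case ratio over zero-sum games in $\mathcal N(\mathcal S)$ is exactly*
$$\max\Big\{\Gamma_t,\ \sup_{\lambda\in\mathcal S\setminus\mathbb R}|P_t(\lambda)|\Big\},$$
*with empty suprema read as zero. If $\mathcal S\subset\mathcal X_a$, the same formula holds over all of $\mathcal N(\mathcal S)$.*

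In particular, if $\mathcal S$ misses the real axis, the analysis of quadratic games is already the global analysis of these classes.

## 4 Optimal Method and Global Convergence Rate

Consider the cross
$$\mathcal S_2=[\mu,L]\cup[a-ic,a+ic],\qquad 0<\mu<L,\quad\mu\le a\le L,\quad c>0,$$
which need not be centered. Define
$$\rho_1=1-\sqrt{\mu/L},\qquad\rho_2=\frac{c}{a+\sqrt{a^2+c^2}},\qquad\rho_\star=\max\{\rho_1,\rho_2\}.$$

By Theorem 1, the game consists of two independent problems. The triple momentum method (Van Scoy et al., 2018) solves the one on $F$ at rate $\rho_1$. The stationary Chebyshev iteration for a vertical segment (Manteuffel, 1977) solves the one on $E$ at rate $\rho_2$.

The *split momentum method* (SM) runs both on the same evaluations, without knowing $E$ or $F$. Starting from $u_{-1}=u_0=w_{-1}=w_0$, it iterates
$$\begin{aligned}
\hat w_t&=u_t+\tfrac{\rho_1^2}{(1+\rho_1)(2-\rho_1)}(u_t-u_{t-1}),\\
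g_t&=v(\hat w_t)+N(w_t-\hat w_t),\\
u_{t+1}&=u_t-\tfrac{1+\rho_1}{L}\,g_t+\tfrac{\rho_1^2}{2-\rho_1}(u_t-u_{t-1}),\\
w_{t+1}&=(1-\rho_2^2)(\hat w_t-g_t/a)+\rho_2^2\,w_{t-1}.
\end{aligned}\tag{3}$$

In a zero-sum game, constancy of $N$ means that the coupling is bilinear. Hence
$$g_t=\big(\nabla_xf(\hat x_t,y_t),\ -\nabla_yf(x_t,\hat y_t)\big),$$
and each player evaluates one gradient. In a general game, products with $N$ can be computed from Jacobian-vector and vector-Jacobian products at any one point.

Define a *round* as one simultaneous evaluation by each player of its own gradient. The two query points may differ, and may depend on all answers from earlier rounds.

**Theorem 2 (Exact global rate).**

1. *There is $C_0=C_0(\mu,L,a,c)$ such that, on every game in $\mathcal N(\mathcal S_2)$ and from every $w_0$, SM satisfies*
$$\|w_t-w^\star\|\le C_0(t+1)\rho_\star^t\,\|w_0-w^\star\|.$$
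2. *For every deterministic method that outputs $w_t$ after $t$ rounds, the supremum of $\|w_t-w^\star\|/\|w_0-w^\star\|$ over zero-sum games in $\mathcal N(\mathcal S_2)$ is at least $\rho_\star^t$.*

So the optimal rate on the cross is that of its harder arm.

## 5 Comparison with Other Methods

**Comparison with MEG.** Let $a=(\mu+L)/2$ and $\tau=\mu/L$. The parameters of Kim et al. (2024, Theorem 5) are
$$h=\frac{8a}{(\sqrt{a^2+c^2}+\sqrt{\mu L})^2},\qquad\gamma=\frac1{2a},\qquad\sqrt m=\frac{\sqrt{a^2+c^2}-\sqrt{\mu L}}{\sqrt{a^2+c^2}+\sqrt{\mu L}}.\tag{4}$$
On quadratic games, they give the rate $m^{1/4}$ per round. For fixed $c/L$ and $\tau\to0$,
$$m^{1/4}=1-\frac{2\sqrt\tau}{\sqrt{1+4c^2/L^2}}+o(\sqrt\tau),\qquad\rho_\star=1-\sqrt\tau.$$

This gives a threshold at $c/L=\sqrt3/2$. Below it, no deterministic method extends the quadratic-game rate of MEG to the nonlinear class. Above it, SM is faster on nonlinear games than MEG is on quadratic ones.

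The gain grows with $c/L$. For $c=L/\sqrt\tau$, we have $1-m^{1/4}\sim\tau$, whereas $1-\rho_\star\sim\sqrt\tau/2$.

On the nonlinear class, MEG need not converge at all.

**Proposition 1.** *Fix $c/L$. For all sufficiently small $\tau$, there is a $C^\infty$ game in $\mathcal N(\mathcal S_2)$ on which MEG with parameters (4) has a nonconstant attracting periodic orbit.*

**Comparison with methods for bilinear coupling.** By Theorem 1, optimal methods for bilinearly coupled problems apply to zero-sum games in $\mathcal N(\mathcal S_2)$ (Kovalev et al., 2022; Kovalev and Borodich, 2024). They guarantee $O(\sqrt{L/\mu}+c/\mu)$ rounds per digit of accuracy. Asymptotically, SM needs $O(\sqrt{L/\mu}+c/a)$. For a centered cross with $c\asymp L$, these are of order $L/\mu$ and $\sqrt{L/\mu}$, respectively.

## 6 Conclusion

A smooth game with normal, cross-shaped Jacobian on the whole space can be nonlinear only in a potential component. For zero-sum games, this holds for every bounded spectral shape. The splitting makes residual polynomials globally valid off the real axis, and it determines the optimal global rate on the cross. We leave open whether every general-sum normal game with bounded spectrum splits in the same way.

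## A Missing Proofs in Section 3

### A.1 Preliminaries

If $N\equiv0$, then $v$ is a gradient and Theorem 1 holds. Otherwise, let $2k>0$ be the maximal rank of $N$, and let $\mathcal U$ be the open set where it is attained.

On $\mathcal U$, put $E=\operatorname{im}N$ and $F=\ker N$. These depend on the point for now, and are invariant under $S$ and $N$. The orthogonal projection $\Pi$ onto $E$ is $C^2$. Each $D_p\Pi$ is symmetric, and maps $E$ into $F$ and $F$ into $E$.

Throughout, $X,Y,Z\in E$ and $\xi,\eta,\zeta\in F$. A curve in $\mathcal U$ is *horizontal* if it is tangent to $E$. Define the $E$-valued tensors
$$C_\xi X=-(D_X\Pi)\xi,\qquad\beta(\xi,\eta)=-(D_\xi\Pi)\eta,$$
and extend $C_\xi$ by zero on $F$. For sections $\xi,\eta$ of $F$, we have $\Pi D_X\xi=C_\xi X$ and $\Pi D_\xi\eta=\beta(\xi,\eta)$. Differentiating $N\xi=N\eta=0$ gives
$$(D_XN)\xi=-NC_\xi X,\qquad(D_\xi N)\eta=-N\beta(\xi,\eta).\tag{5}$$

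The tensor $T(p,q)=(D_pA)q=D^2v(p,q)$ is symmetric. Therefore
$$\langle(D_pN)q,r\rangle+\langle(D_qN)r,p\rangle+\langle(D_rN)p,q\rangle=0.$$
Apply this to $(\xi,\eta,X)$ and to $(\xi,X,Y)$. Using (5) and the invertibility of $N$ on $E$, we obtain
$$\beta(\xi,\eta)=\beta(\eta,\xi),\qquad\Pi(D_\xi N)\Pi=-NC_\xi-C_\xi^\top N.\tag{6}$$

Finally, let $\pm i\sigma_1,\dots,\pm i\sigma_k$, with $\sigma_j>0$, be the nonzero eigenvalues of $N$. Set
$$\psi=\sum_j\log\sigma_j=\tfrac12\log\det(N|_E).$$
The function $e^{2\psi}$ is the sum of the principal $2k\times2k$ minors of $N$. So $\psi$ is $C^2$ on $\mathcal U$, and $e^\psi$ extends continuously by zero to $\mathbb R^d$.

### A.2 Reduction to Horizontal Derivatives

**Lemma 1.** *Suppose that a normal game satisfies $D_XN=0$ on $\mathcal U$ for all $X\in E$. Then $N$ is constant and (2) holds.*

*Proof.* Fix $p\in\mathbb R^d$. Integral curves of $w\mapsto N(w)p$ in $\mathcal U$ are horizontal, so $N$ is constant along them. They are therefore straight lines, and by continuity of $N$ they never reach $\partial\mathcal U$. Hence
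$$N\big(w+tN(w)p\big)=N(w)\qquad(w\in\mathcal U,\ t\in\mathbb R).$$
Write $w'=w+tN(w)p$, and differentiate in $w$ along $\xi\in F$:
$$(D_qN)(w')=(D_\xi N)(w),\qquad q=\xi+t(D_\xi N)(w)p.\tag{7}$$

At $w$, define $K:F\to F$ by $K\xi=(I-\Pi)(D_\xi N)p$. By (5), $\langle K\xi,\eta\rangle=\langle p,N\beta(\xi,\eta)\rangle$, so $K$ is symmetric.

Suppose that $K\xi=\kappa\xi$ with $\kappa\ne0$ and $\xi\neq0$. For $t=-1/\kappa$, the vector $q$ lies in $E(w)=E(w')$, so the left side of (7) vanishes. Then $D_\xi N=0$ at $w$, and so $K\xi=0$, a contradiction. Thus $K=0$ for every $p$, which gives $\beta=0$.

The hypothesis and (5) also give $C_\xi=0$. By (5) and (6), $D_\xi N=0$. So $N$ is constant on each component of $\mathcal U$. By continuity, each component is closed, and hence equals $\mathbb R^d$.

Now $v-Nw=\nabla\Phi$ with $\nabla^2\Phi=S$. Since $S$ preserves $E$ and $F$, we have $\Phi=\Phi_E(w_E)+\varphi(w_F)$. Differentiating $SN=NS$ shows that the symmetric tensor $\theta=D^3\Phi_E$ changes sign when $N$ moves from one slot to another. Therefore
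$$\theta(NX,Y,Z)=-\theta(X,NY,Z)=\theta(X,Y,NZ)=-\theta(NX,Y,Z).$$
Hence $\theta=0$, and $\Phi_E$ is quadratic. ∎

### A.3 Proof of Theorem 1(a)

Replace $v$ by $v-aw$. Then $S$ vanishes on $E$, so $A=N$ on $E$ and $A=S$ on $F$.

**Step 1: First-order identities.** Differentiating $SX=0$ gives $\langle(D_pS)X,Y\rangle=0$. Thus
$$\langle T(p,X),Y\rangle=\langle(D_pN)X,Y\rangle.\tag{8}$$
For $p=Z\in E$, this expression is symmetric in $(Z,X)$ and skew in $(X,Y)$, so it vanishes:
$$\Pi(D_ZN)\Pi=0.\tag{9}$$
It follows that $D_Z\operatorname{tr}N^j=0$ for all $j$. The spectrum of $N$ is therefore constant on horizontal curves.

Next,
$$\Pi T(X,\xi)=\Pi\big(D_X(S\xi)-AD_X\xi\big)=(C_{S\xi}-NC_\xi)X.$$
Comparing with (8) for $p=\xi$, and using (6), gives
$$C_{S\xi}=-C_\xi^\top N,\qquad\text{and hence}\qquad C_{S^2\xi}=-NC_\xi N.\tag{10}$$

Similarly, $\Pi T(\xi,\eta)=\beta(\xi,S\eta)-N\beta(\xi,\eta)$. Symmetry of $T$ and $\beta$ yields
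$$\beta(\xi,S\eta)=\beta(S\xi,\eta).\tag{11}$$

By (5), $\langle(D_XS)\xi,\eta\rangle=\langle T(X,\xi),\eta\rangle$, and this equals $\langle X,(D_\xi A^\top)\eta\rangle$. Differentiating $A^\top\eta=S\eta$, we obtain
$$\langle(D_XS)\xi,\eta\rangle=\big\langle X,\ \beta(\xi,S\eta)+N\beta(\xi,\eta)\big\rangle.\tag{12}$$

**Step 2: Resonant directions.** Let $R$ be the orthogonal complement in $F$ of $\{\xi\in F:C_\xi=0\}$. By (10), $R$ is invariant under $S$.

Let $\mathcal U_0\subset\mathcal U$ be the set where $\dim R$ and the number of distinct eigenvalues of $S|_F$ are locally constant. Both functions are bounded, integer-valued and lower semicontinuous, so $\mathcal U_0$ is open and dense in $\mathcal U$. Locally on $\mathcal U_0$, the bundle $R$ and the eigenvalues and eigenspaces of $S|_F$ are $C^1$.

We claim that
$$\beta(\xi,\cdot)=0\qquad\text{for }\xi\in R,\text{ on }\mathcal U_0.\tag{13}$$
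It suffices to take a nonzero $\xi\in R$ with $S\xi=s\xi$. Extend $(s,\xi)$ to a local $C^1$ eigenpair of $S|_F$. Then $C_\xi\ne0$ nearby. By (10), $s^2$ is an eigenvalue of the operator $C\mapsto-NCN$ throughout this neighborhood.

The spectrum of that operator is determined by the spectrum of $N$. Along a short horizontal curve, the continuous function $s$ thus takes finitely many values. Hence $D_Xs=0$ for all $X\in E$.

If $\eta\in F$ satisfies $S\eta=s\eta$, then $\langle(D_XS)\xi,\eta\rangle=(D_Xs)\langle\xi,\eta\rangle=0$. By (12), $(sI+N)\beta(\xi,\eta)=0$. Since $N|_E$ has no real eigenvalue, $\beta(\xi,\eta)=0$. If $\eta$ lies in another eigenspace, (11) gives the same conclusion. This proves (13).

**Step 3: A Riccati equation.** Let $\xi$ be a local $C^1$ section of $R$ on $\mathcal U_0$, and put $\zeta=D_\xi\xi$. By (13) and the symmetry of $\beta$,
$$\zeta\in F,\qquad D_\xi\Pi=0,\qquad(D_p\Pi)\xi=-C_\xi p\quad\text{for all }p\in\mathbb R^d.$$
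Take a constant vector $p$ that lies in $E$ at the point considered. Differentiating the second identity along $p$ and applying the result to $\xi$ gives
$$D^2\Pi(p,\xi)\,\xi=-(D_{D_p\xi}\Pi)\xi=C_\xi D_p\xi=C_\xi^2p.$$
Differentiating the third identity along $\xi$ then gives $C_\xi^2p-C_\zeta p=-D_\xi(C_\xi)p$. Also, $D_\xi(C_\xi)$ vanishes on $F$, because $C_\xi=C_\xi\Pi$ and $D_\xi\Pi=0$. Hence
$$D_\xi(C_\xi)=C_{D_\xi\xi}-C_\xi^2.\tag{14}$$

**Step 4: The traces vanish.** We have $D_p\psi=\frac12\operatorname{tr}\big((N|_E)^{-1}\Pi(D_pN)\Pi\big)$. By (9) and (6),
$$D_X\psi=0,\qquad D_\xi\psi=-\operatorname{tr}C_\xi.$$
So $H=\nabla\psi$ is a $C^1$ field with values in $R$, and $\operatorname{tr}C_\eta=-\langle H,\eta\rangle$ for all $\eta\in F$.

The matrix $C_H=\Pi(\nabla^2\psi)\Pi$ is symmetric, has rank at most $2k$, and has trace $-\|H\|^2$. Taking the trace of (14) with $\xi=H$ therefore gives
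$$\tfrac12D_H\|H\|^2=\operatorname{tr}C_H^2\ge\frac{\|H\|^4}{2k}.\tag{15}$$
By continuity, (15) holds on all of $\mathcal U$.

Suppose that $H(w)\ne0$, and follow the integral curve of $H/\|H\|$ from $w$. Along it, $\psi$ increases, and (15) gives
$$\frac{d}{dt}\|H\|\ge\frac{\|H\|^2}{2k}.$$
The curve stays in the subset of $\mathcal U$ where $\psi\ge\psi(w)$ and $\|H\|\ge\|H(w)\|$. This subset is closed in $\mathbb R^d$, since $e^\psi\to0$ at $\partial\mathcal U$. The curve has unit speed, so it exists for all $t\ge0$.

However, the differential inequality forces $\|H\|$ to blow up by time $2k/\|H(w)\|$. This contradiction shows that $H\equiv0$. Thus $\operatorname{tr}C_\eta=0$ for all $\eta\in F$.

In Example 1, (15) is an equality, and this blow-up time is exactly the distance to the puncture.

**Step 5: There are no resonant directions.** Suppose that $\operatorname{tr}C_\eta^j=0$ on $\mathcal U_0$ for all $\eta\in F$, as we have shown for $j=1$. Differentiating this polynomial identity in $\eta$ gives $\operatorname{tr}(C_\xi^{j-1}C_\zeta)=0$ for all $\xi,\zeta\in F$. For a section $\xi$ of $R$, (14) then gives
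$$0=D_\xi\operatorname{tr}C_\xi^j=-j\operatorname{tr}C_\xi^{j+1}.$$
Since $C_\eta$ depends only on the component of $\eta$ in $R$, the identity holds for $j+1$. By induction, every $C_\eta$ is nilpotent on $\mathcal U_0$.

Suppose that $R\ne0$ at a point of $\mathcal U_0$. Choose an eigenvector $\xi\in R$ of $S$, with eigenvalue $s$, and put $C=C_\xi\ne0$. Transposing (10) gives $sC^\top=NC$. Since $N$ is injective on $E\supset\operatorname{im}C$, we have $s\ne0$ and
$$\ker C=\ker C^\top=(\operatorname{im}C)^\perp.$$
So $C$ is injective on its nonzero image, and cannot be nilpotent.

Hence every $C_\xi$ vanishes on $\mathcal U_0$, and by continuity on $\mathcal U$. By (5) and (9), $D_XN=0$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 1(b)

Put $J=\operatorname{diag}(I,-I)$, $G=\nabla^2f$ and $\theta=D^3f$. Then
$$A=JG,\qquad A^\top=GJ=JAJ,\qquad\langle T(p,q),r\rangle=\theta(p,q,Jr).$$
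If $Ap=\lambda p$, normality gives $A^\top p=\bar\lambda p$. Hence
$$Gp=\lambda Jp,\qquad GJp=\bar\lambda p,\qquad AJp=\bar\lambda Jp.$$

On $\mathcal U$, let $V\subset\mathbb C^d$ be the sum of the eigenspaces of $A$ with $\operatorname{Im}\lambda>0$. We have the Hermitian-orthogonal decomposition $\mathbb C^d=V\oplus\bar V\oplus F_{\mathbb C}$, where $F_{\mathbb C}$ is the sum of the eigenspaces with real eigenvalues. Moreover, $JV=\bar V$ and $JF=F$.

**Step 1: Mixed third derivatives vanish.** Normality reads $G^2=JG^2J$. Differentiate it along $r$, apply the result to $p$, and pair with $q$, where $Ap=\lambda p$ and $Aq=\nu q$. This gives
$$\lambda\,\theta(Jp,q,r)+\nu\,\theta(p,Jq,r)=\bar\lambda\,\theta(p,Jq,r)+\bar\nu\,\theta(Jp,q,r).\tag{16}$$

Take eigenvectors $p_1,p_2,p_3$ with eigenvalues $\lambda_j=\alpha_j+i\delta_j$, where $\delta_1,\delta_2>0$ and $\delta_3\ge0$. Let $\theta_j$ be $\theta(p_1,p_2,p_3)$ with $J$ inserted in slot $j$. With indices modulo 3, put $z_j=\lambda_j-\bar\lambda_{j+1}$, which is nonzero.

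Then (16) says that $z_j\theta_j=\bar z_j\theta_{j+1}$. Going around the cycle gives $\operatorname{Im}(z_1z_2z_3)\,\theta_j=0$. Direct expansion shows that
$$\operatorname{Im}(z_1z_2z_3)=-\sum_j\delta_j(\alpha_{j+1}-\alpha_{j+2})^2-\prod_j(\delta_j+\delta_{j+1})<0.$$
So $\theta_1=\theta_2=\theta_3=0$.

Thus $\theta$ vanishes on $V\times V\times\bar V$, on $V\times V\times F_{\mathbb C}$ and on $\bar V\times V\times F_{\mathbb C}$, as well as on their conjugates. In terms of $T$,
$$T(V,\bar V)=0,\qquad T(V,V)\subset V.\tag{17}$$

**Step 2: The space $V$ is constant on affine leaves.** Let $\Pi_+$ be the spectral projection onto $V$. It is Hermitian, and it is $C^2$ on $\mathcal U$ because $\dim V=k$ there. By (17), $(D_XA)V\subset V$ for $X\in E$.

Differentiating $(I-\Pi_+)A\Pi_+=0$ along $X$ shows that $K=(I-\Pi_+)(D_X\Pi_+)\Pi_+$ satisfies $AK=KA$. The spectra of $A$ on $V$ and on its complement are disjoint, so $K=0$. Since $D_X\Pi_+$ is Hermitian with zero diagonal blocks, it vanishes. Hence $V$ and $E$ are constant on horizontal curves.

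Fix $w\in\mathcal U$, and let $\Lambda$ be the component of $\mathcal U\cap(w+E(w))$ containing $w$. The set of points of $\Lambda$ where $V=V(w)$ is closed in $\Lambda$. It is also open: from such a point, the integral curve of $\Pi(\cdot)X$, for $X\in E(w)$, is the straight line with velocity $X$ as long as that line stays in $\mathcal U$. Therefore $V$ is constant on $\Lambda$.

**Step 3: The eigenvalues are constant on leaves.** Give $\Lambda$ complex coordinates through $q\mapsto w+q+\bar q$, with $q\in V$. By (17), $(D_{\bar q}A)|_V=0$, so $M=A|_V$ is holomorphic on $\Lambda$.

The values of a holomorphic normal matrix function commute (Globevnik and Vidav, 1973). Indeed, $[M(z),M(z')^*]$ is holomorphic in $z$, antiholomorphic in $z'$, and zero for $z=z'$, so it vanishes identically. Moreover, $M(z')$ is a polynomial in $M(z')^*$.

Choose a constant common eigenbasis $q_1,\dots,q_k$, with holomorphic eigenvalues $\lambda_1,\dots,\lambda_k$. Symmetry of $T$ gives $(D_{q_j}\lambda_l)q_l=(D_{q_l}\lambda_j)q_j$. Hence $D_{q_j}\lambda_l=0$ for $l\ne j$.

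Fix $j$, and let $\Omega$ be the component containing $0$ of
$$\{z\in\mathbb C:\ w+zq_j+\bar z\bar q_j\in\mathcal U\}.$$
On $\Omega$, the eigenvalues $\lambda_l$ with $l\ne j$ are constant, and $\operatorname{Im}\lambda_j$ is positive, harmonic and bounded. At each finite boundary point of $\Omega$, we have $\prod_l\operatorname{Im}\lambda_l=e^\psi\to0$, so $\operatorname{Im}\lambda_j\to0$.

Extended by zero, $\operatorname{Im}\lambda_j$ is thus a bounded subharmonic function on $\mathbb C$. Such a function is constant. Hence $D_{q_j}\lambda_j=0$ at $w$.

We conclude that $T(V,V)=0$, and with (17) that $T(E,E)=0$. Since $D_X\Pi=0$, this gives $D_X(A\Pi)=0$. Finally, $2N=A\Pi-(A\Pi)^\top$, so $D_XN=0$ and Lemma 1 applies. ∎

### A.5 Proof of Corollary 1

By (2), a fixed-step method evolves independently on $E$ and $F$. On $E$, its error is multiplied by $P_t(A_0)$. Since $A_0$ is normal, this operator has norm at most $\sup_{\mathcal S\setminus\mathbb R}|P_t|$. On $F$, the error ratio is at most $\Gamma_t$. Adding squared errors proves the upper bound.

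Conversely, for $\lambda=\alpha+i\delta\in\mathcal S$, the zero-sum game with Jacobian $\begin{pmatrix}\alpha&\delta\\-\delta&\alpha\end{pmatrix}$ has error ratio $|P_t(\lambda)|$. A gradient field $\nabla\varphi$ is realized by $f=\varphi(x)-\frac s2y^2$, with $s\in\mathcal S\cap\mathbb R$ and $y_0=0$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of the Upper Bound in Theorem 2

By Theorem 1, $v(w)=(aI+N)(w-w^\star)_E+\nabla\varphi(w_F)$, where $\|N\|\le c$ and $\mu I\preceq\nabla^2\varphi\preceq LI$. Put $e_t=w_t-w^\star$. Implied constants below depend only on $\mu,L,a,c$.

**Components in $E$.** Here $g_t=a(\hat w_t-w^\star)+Ne_t$, so $\hat w_t$ cancels from the last line of (3). Since $(1-\rho_2^2)/a=2\rho_2/c$,
$$e_{t+1}=-\frac{2\rho_2}{c}Ne_t+\rho_2^2e_{t-1}.$$
For an eigenvalue $ics$ of $N$, with $s\in[-1,1]$, the characteristic roots are $\rho_2(-is\pm\sqrt{1-s^2})$. Both have modulus $\rho_2$. As $N$ is unitarily diagonalizable, $\|(e_t)_E\|=O((t+1)\rho_2^t)\|e_0\|$.

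**Components in $F$.** Here $g_t=\nabla\varphi(\hat w_t)$, and the first and third lines of (3) are the triple momentum method. Van Scoy et al. (2018) prove that, for every $L$-smooth, $\mu$-strongly convex $\varphi$, the point
$$z_t=\frac{u_t-\rho_1^2u_{t-1}}{1-\rho_1^2}$$
is within $O(\rho_1^t)\|e_0\|$ of the minimizer.

Since $u_t=\rho_1^2u_{t-1}+(1-\rho_1^2)z_t$ and $\rho_1^2<\rho_1$, the same bound holds for $u_t-w^\star$. It then holds for $\hat w_t-w^\star$ and for $g_t$. The last line of (3) becomes
$$(e_{t+1})_F=\rho_2^2(e_{t-1})_F+O(\rho_1^t)\|e_0\|.$$
Summing this recursion gives $\|(e_t)_F\|=O((t+1)\rho_\star^t)\|e_0\|$. ∎

### B.2 Proof of the Lower Bound in Theorem 2

Translate so that $w_0=0$. We adapt a known lower bound for each arm.

**The real arm.** Drori and Taylor (2022) prove the following. In sufficiently large dimension, every deterministic method making $t$ first-order queries has worst-case distance ratio at least $(1-\sqrt{\mu'/L'})^t$ on $L'$-smooth, $\mu'$-strongly convex functions.

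Take $\mu<\mu'<L'<L$ and $f=\varphi(x)-\frac a2y^2$. Only the first player's queries give information about $\varphi$, so this bound applies.

It remains to make a hard function $\varphi$ smooth. Mollifying at scale $\varepsilon$ keeps its Hessian spectrum in $[\mu',L']$ and changes its gradient by $O(\varepsilon)$. Restore the gradients at the finitely many query points and at the minimizer, by adding affine functions of size $O(\varepsilon)$ times fixed smooth cutoffs with disjoint supports.

For small $\varepsilon$, the resulting $C^\infty$ function has Hessian spectrum in $[\mu,L]$. It gives the same oracle answers and has the same minimizer. Letting $\mu'\to\mu$ and $L'\to L$ gives the bound $\rho_1^t$.

**The vertical arm.** We use a tridiagonal chain, as in Ibrahim et al. (2020) and Zhang et al. (2019). On coordinates $0,\dots,n-1$, define
$$(Bq)_j=\tfrac c2(q_{j+1}-q_{j-1}),$$
with missing entries set to zero. Then $B^\top=-B$ and $\|B\|\le c$.

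Let $p_j=\rho_2^j$, and give index $j$ the *level* $\min(j,n-1-j)$. Since $a=\frac c2(\rho_2^{-1}-\rho_2)$, the vector $r=(aI+B)p$ is supported on level 0.

For a matrix $Q$ with $n$ orthonormal columns and sufficiently many rows, consider
$$v(x,y)=\big(ax+QBQ^\top y-Qr,\ \ ay+QBQ^\top x-Qr\big).$$
This is a zero-sum game in $\mathcal N(\mathcal S_2)$, with $w^\star=(Qp,Qp)$.

Choose $Q$ adaptively. After seeing the queries of round $l$, choose the columns of level $l-1$ orthogonal to both components of all queries so far. After the output, choose the remaining columns orthogonal to both components of all queries and of the output.

A query in round $l$ is then orthogonal to all columns of level at least $l-1$. Its answer involves only columns of level at most $l-1$, which are already chosen, so the construction is consistent.

The output is orthogonal to all columns of level at least $t$. Hence
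$$\frac{\|w_t-w^\star\|^2}{\|w^\star\|^2}\ge\frac{\sum_{j=t}^{n-1-t}\rho_2^{2j}}{\sum_{j=0}^{n-1}\rho_2^{2j}}\ \xrightarrow[n\to\infty]{}\ \rho_2^{2t}.$$
Together, the two arms give the bound $\rho_\star^t$. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Proposition 1

We adapt the roots-of-unity cycles of Goujaud et al. (2023). Scale so that $L=1$, and identify $\mathbb R^2$ with $\mathbb C$. As $\mu\to0$, the parameters (4) satisfy $\gamma\to1$, $m\to1$ and $h\to h_0=16/(1+4c^2)$.

Choose $n\ge3$ such that $\ell_0=2(1-\cos(2\pi/n))/h_0<1/2$. Put
$$\omega=e^{2\pi i/n},\qquad\ell=\frac{1+m-\omega-m\bar\omega}{h},\qquad z=\frac{\ell}{1-\gamma\mu}-\mu.$$
Let $\mathcal P$ be the convex polygon with vertices $z\omega^j$, and define
$$v(w)=\mu w+\operatorname{proj}_{\mathcal P}\big((1-\mu)w\big).$$
This is the gradient of a $1$-smooth, $\mu$-strongly convex function, and $v(\omega w)=\omega v(w)$.

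Let $w'=1-\gamma(\mu+z)$. As $\mu\to0$,
$$z\to\ell_0,\qquad(1-\mu)-z\to1-\ell_0>0,\qquad(1-\mu)w'-z\to1-2\ell_0>0.$$
For small $\mu$, the last two vectors therefore lie in the interior of the normal cone of $\mathcal P$ at $z$. So $v(w)=\mu w+z$ near both $1$ and $w'$. It follows that
$$v\big(1-\gamma v(1)\big)=\mu w'+z=(1-\gamma\mu)(\mu+z)=\ell.$$
By equivariance and the definition of $\ell$, the sequence $w_t=\omega^t$ is an orbit of MEG.

Convolve $v$ with a smooth radial probability density of small support. The result is a $C^\infty$ gradient field in $\mathcal N(\mathcal S_2)$. It agrees with $v$ near all points of the orbit and their extrapolations, because $v$ is affine there.

Small perturbations of the orbit follow the linear MEG recurrence at the eigenvalue $\mu$. Its characteristic roots have modulus $\sqrt m<1$, so the orbit is attracting. ∎
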